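# Learning transport plans and barycenters of two measures on finite spaces: The balanced planar case is special

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the optimal transport plan and the barycenter of two measures on $M$ known points of the Euclidean unit ball. The cost is the squared distance, and the configuration of points is worst-case. For balanced transport in the plane, the minimax risk from $N$ samples in squared Wasserstein loss has exact order $\min\{1,M/\sqrt N\}$. The upper bound rests on a stability inequality that needs no regularity, uniqueness or general position. The risk rises to $\min\{1,M^{3/2}/\sqrt N\}$, up to a factor $\sqrt{\log M}$, if one passes to dimension three, to total variation loss for plans, or to the unbalanced Kantorovich–Rubinstein barycenter. In particular, the worst-case rate of Hundrieser, Heinemann, Klatt, Struleva and Munk for unbalanced plans can be improved by at most this factor. That rate is sharp for the plug-in estimator once $N$ exceeds a constant times $M^3$. It is minimax optimal for estimation uniformly in the mass penalty once $N\ge 2^M$.

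## 1 Introduction

In many applications of optimal transport (OT), the object of interest is the plan that matches two distributions, or the barycenter that interpolates between them. When the total masses differ, unbalanced optimal transport (UOT) allows some mass to stay unmatched. On a finite space these objects can be estimated at rate $N^{-1/2}$. The sample size needed in practice is therefore decided by the dependence on the number $M$ of support points.

Hundrieser et al. (2022), cited below as [H], prove that the set of optimal plans is Lipschitz in the marginals with a constant of order $M$. This gives an expected error of order at most $M^{3/2}/\sqrt N$. They ask for the sharp dependence on $M$ [H, Remark 3.5]. Their bound for barycenters is one-sided and contains an instance-dependent constant, and they ask for a Hausdorff version [H, Remark 4.3]. We address both questions for squared Euclidean cost and two measures.

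### 1.1 Transport Quantities: Plan and Barycenter

Let $\mathcal X$ be a set of at most $M$ points in the open unit ball $\mathbb B^D\subset\mathbb R^D$. Write $\mathbb M(\mu)$ for the total mass of $\mu$, and $\mathrm{TV}(\mu,\mu')=\sum_x|\mu(x)-\mu'(x)|$. Let $\mathrm{mid}(x,y)=(x+y)/2$.

For probability measures $\mu,\nu$ on $\mathcal X$, let $\mathbf P(\mu,\nu)$ be the set of couplings that minimize $\int|x-y|^2d\pi$. The minimum is $W_2^2(\mu,\nu)$. The set of equal-weight Wasserstein barycenters is $\mathbf B(\mu,\nu)=\mathrm{mid}_\#\mathbf P(\mu,\nu)$ (Agueh and Carlier, 2011).

For non-negative measures and a penalty $C>0$, the Kantorovich–Rubinstein distance is given by
$$
\mathrm{KR}_C^2(\mu,\nu)=\min_{\pi_1\le\mu,\ \pi_2\le\nu}\ \int|x-y|^2d\pi+C^2\Big(\frac{\mathbb M(\mu)+\mathbb M(\nu)}2-\mathbb M(\pi)\Big),
$$
where $\pi_1,\pi_2$ are the marginals of $\pi\ge 0$. The minimizers form the set $\mathbf P_C(\mu,\nu)$ of UOT plans. The set $\mathbf B_C(\mu,\nu)$ of barycenters consists of the finite measures $\sigma$ on $\mathbb R^D$ that minimize $\mathrm{KR}_C^2(\mu,\sigma)+\mathrm{KR}_C^2(\nu,\sigma)$.

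In [H], plans are restricted to pairs at distance less than $C$. This makes no difference in our examples.

### 1.2 On Stability and Estimation of Plans

For fixed discrete marginals, Klatt et al. (2022) and Liu et al. (2023) derive limit laws for empirical plans. These identify the rate in $N$. For barycenters, Heinemann et al. (2022) and [H] give non-asymptotic bounds whose constants depend on the optimality gap of a linear program. We know of no earlier result that identifies the minimax dependence on $M$.

Wasserstein stability of plans is known when one marginal is regular. Cazelles et al. (2026) assume a bounded density. Ford (2026) obtains sharp exponents under upper Ahlfors regularity of order greater than $D-1$. The stability theory for barycenters of Carlier et al. (2024) also requires regular marginals. These hypotheses fail when all marginals are finitely supported.

### 1.3 Contributions: Statistical Model and Minimax Bounds

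**Statistical model.** We use the multinomial model of [H]. The masses of $\mu$ and $\nu$ are known. They equal one in the balanced case and lie in $(0,1]$ otherwise. We observe $N$ independent draws from each normalized measure. The *plug-in estimator* solves the transport problem for the empirical measures $\hat\mu,\hat\nu$, rescaled to the known masses.

For a loss $\ell$ and sets $S,S'$, put $\mathcal H_\ell(S,S')=\max\{\sup_S\inf_{S'}\ell,\ \sup_{S'}\inf_S\ell\}$. For $\mathbf S\in\{\mathbf P,\mathbf B,\mathbf P_C,\mathbf B_C\}$, the minimax risk is
$$
R(\mathbf S,\ell)=\sup_{\mathcal X\subset\mathbb B^D,\ |\mathcal X|\le M}\ \inf_{\hat{\mathbf S}}\ \sup_{\mu,\nu}\ \mathbb E\,\mathcal H_\ell\big(\hat{\mathbf S},\mathbf S(\mu,\nu)\big).
$$
Throughout, $M$ exceeds a universal constant. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal, except that they may depend on $C$ when the loss is $\mathrm{KR}_C^2$.

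**Summary of bounds.** All rates in the table are truncated at one.

| Target | Loss | Dimension | Minimax rate |
|---|---|---|---|
| $\mathbf P$, $\mathbf B$ | $W_2^2$ | $D=2$ | $M/\sqrt N$ |
| $\mathbf P$, $\mathbf B$ | $W_2^2$ | $D\ge3$ | $M^{3/2}/\sqrt N$, up to $\sqrt{\log M}$ |
| $\mathbf P$, $\mathbf P_C$ | $\mathrm{TV}$ | $D\ge2$ | $M^{3/2}/\sqrt N$, up to $\sqrt{\log M}$ |
| $\mathbf B_C$ | $\mathrm{KR}_C^2$ | $D\ge2$ | $M^{3/2}/\sqrt N$, up to $\sqrt{\log M}$ |
| $(\mathbf P_C)_{C>0}$ | $\mathrm{TV}$, uniformly in $C$ | $D\ge2$ | $M^{3/2}/\sqrt N$ for $N\ge2^M$ |

In the plane, a small fixed error thus requires on the order of $M^2$ samples for the Wasserstein barycenter. It requires at least on the order of $M^3/\log M$ samples for the unbalanced barycenter.

All minimax lower bounds remain true if $\mu$ is known and the estimator only has to return one measure close to some solution. We prove them in this stronger form. The longer proofs are deferred to the appendices.

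## 2 Balanced Plans and Barycenters in the Plane

Let $\mathrm{Disc}(\mu,\mu')=\sup_H|\mu(H)-\mu'(H)|$, where $H$ ranges over intersections of three closed half-planes. Then $\mathrm{Disc}\le\mathrm{TV}\le M\,\mathrm{Disc}$.

**Theorem 2.1 (Stability bound in the plane).** *For all probability measures $\mu,\nu,\mu',\nu'$ on a set of at most $M$ points of $\mathbb B^2$,*
$$
\mathcal H_{W_2^2}\big(\mathbf P(\mu,\nu),\mathbf P(\mu',\nu')\big)\lesssim M\big(\mathrm{Disc}(\mu,\mu')+\mathrm{Disc}(\nu,\nu')\big).
$$
*The same bound holds with $\mathbf B$ in place of $\mathbf P$.*

The proof is in Appendix A. It studies the derivative of a smooth integral of the plan with respect to the weights. Up to a bounded error, this derivative is constant on the cells of a planar subdivision. Its range can be of order $M$, but the Jordan curve theorem forces its jumps between adjacent cells to be bounded.

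**Theorem 2.2 (Minimax rate in the plane).** *For $D=2$ and all $N\ge1$,*
$$
R(\mathbf P,W_2^2)\asymp R(\mathbf B,W_2^2)\asymp\min\{1,M/\sqrt N\}.
$$
*The plug-in estimator attains this rate.*

*Proof.* The sets $H$ form a class of bounded VC dimension. Hence $\mathbb E\,\mathrm{Disc}(\hat\mu,\mu)\lesssim N^{-1/2}$ (Vershynin, 2018, Theorem 8.3.23), and Theorem 2.1 gives the upper bound. The lower bound is proved in Appendix C.1. ∎

**Remark 2.3.** On the line there is no dependence on $M$. The quantile coupling gives $W_2^2(\hat\pi,\pi)\le W_2^2(\hat\mu,\mu)+W_2^2(\hat\nu,\nu)$, and the right side has mean $\lesssim N^{-1/2}$.

## 3 Unbalanced Transport, Higher Dimension, and Total Variation

**Theorem 3.1 (Minimax rate up to a logarithm).** *Consider any of the following cases.*

- *(a) $D\ge2$, $\mathbf S=\mathbf P_C$ for any $C>0$, and $\ell=\mathrm{TV}$.*
- *(b) $D\ge2$, $\mathbf S=\mathbf B_C$ for any $C>0$, and $\ell=\mathrm{KR}_C^2$.*
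- *(c) $D\ge3$, $\mathbf S\in\{\mathbf P,\mathbf B\}$, and $\ell=W_2^2$.*
- *(d) $D\ge2$, $\mathbf S=\mathbf P$, and $\ell=\mathrm{TV}$.*

*Then for all $N\ge1$,*
$$
\min\Big\{1,\frac{M^{3/2}}{\sqrt{N\log M}}\Big\}\lesssim R(\mathbf S,\ell)\lesssim\min\Big\{1,\frac{M^{3/2}}{\sqrt N}\Big\},
$$
*and the plug-in estimator satisfies the upper bound.*

**Theorem 3.2 (Sharp rate of the plug-in estimator).** *There is a universal constant $c_0$ such that, in cases (a) and (b) and for $N\ge c_0M^3$, the worst-case risk of the plug-in estimator is $\asymp M^{3/2}/\sqrt N$.*

The lower bounds are proved in Appendix C. In the examples, on the order of $M$ sites pass their surplus into one common path, and deficits at other sites cannot cancel it. Sampling noise therefore creates a flow of order $\sqrt{M/N}$, which changes on the order of $M$ entries of the plan. The path is wound into a spiral, so that this change is also visible in weak losses.

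In the balanced planar problem the flow would have to return without crossing the spiral. A third dimension removes this obstruction, and so does the option of leaving mass unmatched.

The upper bounds follow from [H] and the next lemma.

**Lemma 3.3 (Barycenters of two measures).** *The set $\mathbf B_C(\mu,\nu)$ consists of the measures $\mathrm{mid}_\#\pi+\varrho$ with $\pi\in\mathbf P_{\sqrt2C}(\mu,\nu)$ and $0\le\varrho\le(\mu-\pi_1)+(\nu-\pi_2)$.*

*Proof.* Given $\sigma$, glue UOT plans from $\mu$ to $\sigma$ and from $\nu$ to $\sigma$ along $\sigma$. Each unit of mass of $\sigma$, at a point $z$, then has two partners $x,y$, one partner, or none. The barycenter objective equals $\frac{C^2}2\mathbb M(\mu+\nu)$ plus the following cost per unit:

- with two partners, $|x-z|^2+|y-z|^2-C^2\ge\frac12(|x-y|^2-2C^2)$, with equality only at the midpoint;
- with one partner, the squared distance to that partner;
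- with no partner, $C^2$.

The units with two partners define a sub-coupling $\pi$ of $\mu$ and $\nu$. So the objective is at least $\frac12\mathrm{KR}^2_{\sqrt2C}(\mu,\nu)$, and equality forces the stated form. Conversely, every measure of that form attains this value. ∎

*Proof of the upper bounds in Theorems 3.1 and 3.2.* By [H, Theorem 3.4], for any non-negative cost on an $n$-point space, the sets of balanced optimal plans for $(\mu,\nu)$ and $(\mu',\nu')$ are at $\mathcal H_{\mathrm{TV}}$-distance at most
$$
4n\big(\mathrm{TV}(\mu,\mu')+\mathrm{TV}(\nu,\nu')\big).
$$
Since $\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\le\sqrt{M/N}$ and $W_2^2\lesssim\mathrm{TV}\lesssim1$, this settles (c) and (d).

For (a) and (b), add a dummy point with cost $C^2/2$ to and from $\mathcal X$ and cost zero to itself. Give it mass $\mathbb M(\nu)$ in the source and $\mathbb M(\mu)$ in the target. Optimal couplings then correspond bijectively to UOT plans, and they also record the unmatched masses. This proves (a), uniformly in $C$.

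For (b), apply Lemma 3.3. Replace $\pi$ by a nearest optimal coupling of the other problem, truncate $\varrho$ at the new unmatched mass, and use $\mathrm{KR}_C^2\le C^2\,\mathrm{TV}/2$. ∎

**Remark 3.4.** We do not close the gap of $\sqrt{\log M}$ in Theorem 3.1. It comes from the lower bound for estimating an $\ell_1$-norm.

## 4 Estimation Uniformly in the Mass Penalty

The deviation bound in [H, Theorem 3.2] has a supremum over $C$ inside the expectation. For this loss the stability inequality can be reversed, simultaneously for all directions in a space of dimension proportional to $M$.

**Theorem 4.1 (Reverse stability bound).** *Let $k\ge1$ and $\tau=4^{-k-1}/(10k)$. There are a set $\mathcal X\subset\mathbb B^2$ of at most $8k+4$ points, a set $\mathcal C$ of $2^k$ penalties, and measures $\mu$ and $\nu_\theta$, $\theta\in[-\tau,\tau]^{k+1}$, on $\mathcal X$ with the following properties. All these measures have the same mass, which is at most one. For $C\in\mathcal C$, the UOT plan $\pi_{C,\theta}$ from $\mu$ to $\nu_\theta$ is unique. For all $\theta,\theta'$,*
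$$
\max_{C\in\mathcal C}\mathrm{TV}(\pi_{C,\theta},\pi_{C,\theta'})\ge k\,\mathrm{TV}(\nu_\theta,\nu_{\theta'})=2k\|\theta-\theta'\|_1 .
$$

**Theorem 4.2 (Rate optimality).** *For $D\ge2$ and $N\ge2^M$,*
$$
\sup_{\mathcal X}\ \inf_{(\hat{\mathbf P}_C)_{C>0}}\ \sup_{\mu,\nu}\ \mathbb E\sup_{C>0}\mathcal H_{\mathrm{TV}}\big(\hat{\mathbf P}_C,\mathbf P_C(\mu,\nu)\big)\asymp\frac{M^{3/2}}{\sqrt N}.
$$
*The lower bound also holds if one observes independent Poisson counts with means $N\mu(x)$ and $N\nu(x)$.*

The last model is the Poisson model of [H] without thinning. Hence no estimator improves the worst-case order of [H, Theorem 3.2] for all intensities, even by a logarithmic factor. Both theorems are proved in Appendix D. The construction adapts the network of Zadeh (1973), on which the successive shortest path algorithm takes exponentially many steps.

## Appendix A: Proof of the Stability Bound in the Plane

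Write $\mathbb B=\mathbb B^2$. Since $\mathrm{mid}$ is 1-Lipschitz, it suffices to treat plans.

### A.1 Reduction to Smooth Test Functions

Let $\mathcal G$ be the convex set of smooth $g:\mathbb R^4\to\mathbb R$ with $g(0)=0$, $|\nabla g(0)|\le6$ and $\|\nabla^2g\|_{\rm op}\le2$. Then $|g|,|\nabla g|\lesssim1$ on $\mathbb B\times\mathbb B$. For probability measures $\pi,\pi'$ on $\mathcal X^2$,
$$
W_2^2(\pi,\pi')\le2\sup_{g\in\mathcal G}\int g\,d(\pi-\pi').\tag{1}
$$
This is a version of the Wasserstein–Zolotarev inequality of Bołbotowski and Bouchitté (2025). We include a proof.

An optimal coupling of $\pi'$ and $\pi$ is carried by pairs $(u,v)$ with $v\in\partial\Phi(u)$, for some convex $\Phi$. The proximal map $P=(\mathrm{Id}+\partial\Phi)^{-1}$ is a gradient, $\mathrm{Id}-2P$ is 1-Lipschitz, and $P(u+v)=u$.

Define $g$ by $g(0)=0$ and $\nabla g(w)=(\mathrm{Id}-2P)(2w)$. Then $\nabla g$ is 2-Lipschitz and equals $v-u$ at $(u+v)/2$. Hence $|\nabla g(0)|\le4\sqrt2<6$, and
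$$
g(v)-g(u)\ge|v-u|^2\int_{-1/2}^{1/2}(1-2|r|)\,dr=\tfrac12|v-u|^2 .
$$
Integrating and mollifying $g$ gives (1).

Put $\Sigma_g(\mu,\nu)=\max_{\pi\in\mathbf P(\mu,\nu)}\int g\,d\pi$. By (1) and the finite-dimensional minimax theorem,
$$
\mathcal H_{W_2^2}\big(\mathbf P(\mu,\nu),\mathbf P(\mu',\nu')\big)\le2\sup_{g\in\mathcal G}|\Sigma_g(\mu,\nu)-\Sigma_g(\mu',\nu')|.\tag{2}
$$

### A.2 Reduction to Spanning Trees

Fix $g\in\mathcal G$. Let $T$ be a spanning tree of the complete bipartite graph on two copies of $\mathcal X$. Choose functions $\phi,\psi,a,b$ on $\mathcal X$ such that
$$
\phi(x)+\psi(y)=\langle x,y\rangle,\qquad a(x)+b(y)=g(x,y)\qquad\text{for }(x,y)\in T.
$$
Call $T$ *admissible* if $\phi(x)+\psi(y)\ge\langle x,y\rangle$ for all pairs, and $a(x)+b(y)\ge g(x,y)$ for every pair at which the first inequality is an equality.

If an admissible tree carries a coupling of $\mu$ and $\nu$, complementary slackness gives
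$$
\Sigma_g(\mu,\nu)=\int a\,d\mu+\int b\,d\nu .
$$
Every pair $(\mu,\nu)$ has such a tree. Indeed, the problem of maximizing $\int(\langle x,y\rangle+\varepsilon g)\,d\pi$ over couplings has a primal and dual feasible basis. This basis is a spanning tree with potentials $\phi+\varepsilon a$ and $\psi+\varepsilon b$. A tree that occurs along a sequence $\varepsilon\downarrow0$ is admissible.

The marginal pairs carried by a given tree form a closed convex set. So $\Sigma_g$ is continuous and piecewise affine on the segment from $(\mu,\nu)$ to $(\mu',\nu')$. By (2) and the symmetry between $x$ and $y$, it remains to show that every admissible tree satisfies
$$
\Big|\int a\,d(\mu-\mu')\Big|\lesssim M\,\mathrm{Disc}(\mu,\mu').\tag{3}
$$

### A.3 Bounded Jumps

Fix an admissible tree. Extend $\phi$ to $\mathbb R^2$ by $\phi(x)=\max_{y\in\mathcal X}(\langle x,y\rangle-\psi(y))$, and let $A(x)$ be the set of maximizers. Then $\partial\phi(x)=\operatorname{conv}A(x)$, and $y\in A(x)$ for $(x,y)\in T$.

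The sets $\{x:y\in A(x)\}$ are convex and polyhedral. We call those with non-empty interior *cells*. By Euler's formula, the cells have at most $3M$ common edges.

**Lemma A.1.** *Let $\Gamma\subset\mathbb B$ be a simple closed polygon, and let $\zeta(x)\in\partial\phi(x)$ be measurable. Then $\big|\oint_\Gamma\nabla_xg(x,\zeta(x))\cdot dx\big|\lesssim1$.*

*Proof.* Let $\phi_\varepsilon$ be a standard mollification of $\phi$. It is convex with $|\nabla\phi_\varepsilon|\le1$. The divergence theorem gives $\int_{\mathbb B}\Delta\phi_\varepsilon\lesssim1$, and hence $\Delta\phi(\mathbb B)\lesssim1$. (This standard bound is also used by Ford, 2026.)

Let $V_\varepsilon(x)=\nabla_xg(x,\nabla\phi_\varepsilon(x))$. The symmetric matrix $\nabla^2_{xx}g$ does not contribute to its curl. Since $\nabla^2\phi_\varepsilon$ is positive semidefinite, $|\operatorname{curl}V_\varepsilon|\lesssim\Delta\phi_\varepsilon$. Green's formula on the interior of $\Gamma$ gives $|\oint_\Gamma V_\varepsilon\cdot dx|\lesssim1$.

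For fixed $x$ and small $\varepsilon$ we have $\nabla\phi_\varepsilon(x)\in\partial\phi(x)$, because $A(x')\subset A(x)$ for $x'$ near $x$. Therefore
$$
\limsup_{\varepsilon\to0}|V_\varepsilon(x)-\nabla_xg(x,\zeta(x))|\le2\operatorname{diam}\partial\phi(x).
$$
This diameter vanishes off the edges. On the edges, apart from finitely many points, it is the density of $\Delta\phi$ with respect to length. As $\Gamma$ is simple, its integral along $\Gamma$ is at most $\Delta\phi(\mathbb B)$. Fatou's lemma for bounded integrands finishes the proof. ∎

**Lemma A.2.** *If $x^*\in\mathbb B$ and $y,y'\in A(x^*)$, then $|b(y)-b(y')|\lesssim1$.*

*Proof.* Call two pairs $(x_1,y_1),(x_2,y_2)\in T$ *linked* if $y_1\in A(x_2)$ and $y_2\in A(x_1)$. Pairs that share a coordinate are linked. Since $T$ is a spanning tree, there is a chain $z_i=(x_i,y_i)\in T$, $0\le i\le k$, of consecutively linked pairs with $y_0=y$ and $y_k=y'$. Take a shortest one. Then $z_i$ and $z_j$ are linked only if $|i-j|\le1$.

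Let $\gamma:[0,k]\to\mathbb B$ interpolate $x_0,\dots,x_k$ linearly.

*Step 1. The curve is simple.* If $\phi$ is affine on a segment, then any maximizer at a relative interior point is a maximizer on the whole segment. Both $y_i$ and $y_{i+1}$ are maximizers on $[x_i,x_{i+1}]$. Hence
$$
y_i\in A(\gamma(s))\subset A(x_i)\qquad\text{for }i\in\{\lfloor s\rfloor,\lceil s\rceil\}.\tag{4}
$$
Suppose that $\gamma(s)=\gamma(s')$ with $s<s'$. By (4), $z_{\lfloor s\rfloor}$ and $z_{\lceil s'\rceil}$ are linked. So $s$ and $s'$ lie in one interval $[i,i+1]$, on which $\gamma$ is constant. Apart from such pauses, $\gamma$ is a simple arc.

*Step 2. Closing the curve.* Let $S=[x_0,x^*]\cup[x^*,x_k]$. Suppose that $\gamma(s)\in[x_0,x^*]\setminus\{x^*\}$. Since $y_0$ is a maximizer on this segment, $y_0\in A(\gamma(s))\subset A(x_0)$. By (4), $z_0$ and $z_{\lceil s\rceil}$ are linked, so $s\le1$.

The other segment is treated in the same way. Thus for $1<s<k-1$, the curve can meet $S$ only at $x^*$.

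*Step 3. A line integral for $a$.* Admissibility gives
$$
g(x_{i+1},y_i)-g(x_i,y_i)\le a(x_{i+1})-a(x_i)\le g(x_{i+1},y_{i+1})-g(x_i,y_{i+1}).
$$
So the middle term equals $g(x_{i+1},\zeta_i)-g(x_i,\zeta_i)$ for some $\zeta_i\in[y_i,y_{i+1}]$. This $\zeta_i$ is a subgradient of $\phi$ on all of $[x_i,x_{i+1}]$. With $\zeta=\zeta_i$ on the $i$-th segment,
$$
a(x_k)-a(x_0)=\int_\gamma\nabla_xg(x,\zeta)\cdot dx .
$$
If $k\le2$, this integral is $O(1)$. Otherwise, let $s_0$ be the last time in $[0,1]$ and $s_1$ the first time in $[k-1,k]$ at which $\gamma$ lies in $S$. The parts of $\gamma$ outside $[s_0,s_1]$ have length at most 2 each.

By Steps 1 and 2, the remaining part splits into at most two simple arcs that meet $S$ only at their endpoints. Each closes up to a simple closed polygon through a path in $S$ of length at most 4. Lemma A.1, with any choice of subgradients on the closing paths, gives $|a(x_k)-a(x_0)|\lesssim1$.

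Finally, $b(y)-b(y')=g(z_0)-g(z_k)+a(x_k)-a(x_0)$. ∎

### A.4 Proof of (3)

Define $\bar b=b(y)$ on the interior of the cell of $y$. Choose a small generic vector $\xi$, so that for each $x\in\mathcal X$ the point $x+\xi$ lies in $\mathbb B$ and in the interior of the cell of some $y\in A(x)$. Each $x$ also has a tree neighbour $y'\in A(x)$. By Lemma A.2,
$$
a(x)+\bar b(x+\xi)=g(x,y')+b(y)-b(y')=O(1).
$$

Take the edges that meet $\mathbb B$ and intersect them with the closed disc. Choose $o\in\mathbb B$ off the lines spanned by these edges, such that no segment $[o,x+\xi]$ contains a vertex of the subdivision. Then
$$
\bar b(x+\xi)=\bar b(o)+\sum_eJ_e\,\mathbb 1\{[o,x+\xi]\cap e\neq\emptyset\},\qquad x\in\mathcal X,
$$
where $J_e$ is the jump of $\bar b$ across $e$ in the direction away from $o$.

The sum has at most $3M$ terms, and $|J_e|\lesssim1$ by Lemma A.2. As a function of $x$, each indicator is that of an intersection of three closed half-planes. Constants integrate to zero against $\mu-\mu'$, so
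$$
\Big|\int a\,d(\mu-\mu')\Big|\lesssim\mathrm{TV}(\mu,\mu')+M\,\mathrm{Disc}(\mu,\mu')\lesssim M\,\mathrm{Disc}(\mu,\mu').
$$
This proves (3) and Theorem 2.1. ∎

## Appendix B: A Lift from Networks to Euclidean Transport

### B.1 Drawings and Prices

A *drawing* of a directed graph consists of distinct points $y_v$ and weights $\rho_v\ge0$ for its nodes, together with distinct points $x_e$ for its arcs. We require that $v\mapsto|x_e-y_v|^2+\rho_v$ be minimal exactly at the two ends of $e$.

Every simple planar graph has a drawing in $\mathbb R^2$. By Koebe's theorem (Koebe, 1936), it is the contact graph of closed discs with disjoint interiors. Let $y_v$ and $r_v$ be their centres and radii, and let $x_e$ be the contact points. Put $\rho_v=R^2-r_v^2$, where $R=\max_vr_v$. The minimal value is then $R^2$ for every arc.

Now let arc costs $c_e$ and a bound $Q$ be given. For small $\eta>0$, move each $x_e$ by $O(\eta)$ so that the value at the head of $e$ exceeds the value at its tail by $\eta c_e$. This is possible because the difference is a non-constant affine function of $x_e$.

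For a *potential* $q$ with $|q_v|\le Q$, define prices $\beta_v=\rho_v+\eta q_v$. The *cheapest targets* of a point $x$ are the minimizers of $|x-y_v|^2+\beta_v$. If $\eta$ is small enough, then for every such $q$ and every arc $e=(u\to v)$, the cheapest targets of $x_e$ are:

- the head alone, if $q_u-q_v>c_e$ (the arc is *full*);
- the tail alone, if $q_u-q_v<c_e$ (the arc is *empty*);
- the two ends, if $q_u-q_v=c_e$ (the arc is *tied*).

The measure $\nu$ will always be carried by the points $y_v$. A flow $f$ with $0\le f_e\le\mu(x_e)$ defines a plan $\pi_f$. It sends mass $f_e$ from $x_e$ to the head of $e$, and the rest of $\mu(x_e)$ to the tail. We use complementary slackness in two forms.

**(Bal)** If some coupling uses only cheapest targets, then the OT plans are exactly the couplings with this property.

**(Unb)** Suppose that $\beta\ge0$ and that $\alpha(x):=C^2-\min_v(|x-y_v|^2+\beta_v)\ge0$ on the support of $\mu$. Consider the sub-couplings that use only cheapest targets, exhaust $\mu$ where $\alpha>0$, and exhaust $\nu$ where $\beta>0$. If there is one, then these are exactly the UOT plans.

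Scaling all points and $C$ by a common factor does not change the plans.

### B.2 The Spiral

Identify $\mathbb R^2$ with $\mathbb C$. Take a path $v_0\to v_1\to\dots\to v_m$ and leaves $w_j\to v_0$, $1\le j\le2m$. Choose $1=r_0<\dots<r_m\le1.01$ and distinct $s_j\in[0.99,1)$. Put $\rho=0$ and
$$
y_{v_j}=r_j\mathrm i^{\,j},\qquad y_{w_j}=-\mathrm is_j,
$$
$$
x_{v_j\to v_{j+1}}=\frac{r_j+r_{j+1}}2(1+\mathrm i)\,\mathrm i^{\,j},\qquad x_{w_j\to v_0}=\frac{1+s_j^2}2-\mathrm is_j .
$$

To see that this is a drawing, note that all nodes lie on the coordinate axes and that $x_e$ is equidistant from the two ends of $e$. Consider the closed disc centred at $x_e$ through these ends.

- For a path arc, it meets the axes in $[r_j,r_{j+1}]\,\mathrm i^{\,j}\cup[r_j,r_{j+1}]\,\mathrm i^{\,j+1}$.
- For a leaf arc, it meets the axes in $\{-\mathrm is_j\}\cup[s_j^2,1]$.

In neither case does the disc contain another node.

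For small $\eta$, the midpoint of $x_e$ and its head is within $0.02$ of one of the four points $(\frac12+\mathrm i)\mathrm i^{\,j}$. The midpoint of $x_e$ and its tail is within $0.02$ of one of the points $(1+\frac{\mathrm i}2)\mathrm i^{\,j}$.

Let $U$ be the $\frac14$-neighbourhood of the first four points. It contains the head midpoints, but no tail midpoint and no point $y_v$ or $y_v/2$. All of these points are at distance at least $\frac15$ from $\partial U$. So if $\sigma$ is carried by them, then for every $\hat\sigma$,
$$
\mathrm{KR}_C^2(\hat\sigma,\sigma)\ge\min\Big\{\frac1{25},\frac{C^2}2\Big\}|\hat\sigma(U)-\sigma(U)|,\qquad W_2^2(\hat\sigma,\sigma)\ge\frac1{25}|\hat\sigma(U)-\sigma(U)|.\tag{5}
$$
The second bound is for probability measures. In higher dimensions, (5) holds with $U\times\mathbb R^{D-2}$ whenever the planar projection of $\sigma$ is carried by these points.

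**Lemma B.1 (Plans on the spiral).** *Give all arcs cost 1, take $Q=m+1$, and let $\mu$ be carried by the points $x_e$. For the arc $e$ leaving a node $u$, define recursively*
$$
f_e=\Big(\mu(x_e)+\sum_{e'\text{ into }u}f_{e'}-\nu(y_u)\Big)_+ .
$$
*Suppose that $f_e\le\mu(x_e)$ for all $e$, and that the flow into $v_m$ is at most $\nu(y_{v_m})$. Then for every $C\ge2$, $\pi_f$ is the unique UOT plan. Every $\sigma\in\mathbf B_C(\mu,\nu)$ satisfies (5) and $\sigma(U)=\sum_ef_e$.*

*Proof.* Put $q_{v_m}=0$. For $e=(u\to v)$, put $q_u=q_v+1$ if $f_e>0$, and $q_u=0$ otherwise. Arcs with $f_e>0$ are then tied and their tails are exhausted. All other arcs are empty. Also $\alpha>0$, so $\pi_f$ satisfies (Unb).

By induction from the leaves, the conditions in (Unb) determine the flow, which gives uniqueness. The statement on barycenters follows from Lemma 3.3, since $\pi_f$ exhausts $\mu$. ∎

## Appendix C: Proofs of the Lower Bounds in Sections 2 and 3

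Let $m=\lfloor(M-1)/8\rfloor$. Every configuration below has at most $M$ points. At the end, scale the spiral by $1/2$ in the balanced cases and by $\min\{1,C\}/2$ in the unbalanced cases. It then lies in the unit ball, and the penalty before scaling is at least 2.

A $W_2^2$ lower bound for barycenters implies one for plans, because $\mathrm{mid}$ is 1-Lipschitz.

### C.1 Lower Bound in Theorem 2.2

Use the spiral without leaves and with zero costs. Let $\mu$ have mass $\frac1{2m}$ at each $x_e$, and mass $\frac14$ at each of $y_{v_0}$ and $y_{v_m}$.

For $0\le\delta\le\frac1{2m}$, consider the plan that leaves the two heavy atoms in place and has flow $\delta$ on every arc. Let $\nu_\delta$ be its second marginal. By (Bal) with $q=0$, this is the unique OT plan. Its barycenter gives $U$ the mass $m\delta$.

The measures $\nu_\delta$ and $\nu_0$ differ by $\delta$ at two atoms of mass at least $\frac14$, so $\chi^2(\nu_\delta,\nu_0)\le8\delta^2$. Take $\delta=\min\{\frac1{2m},\frac1{4\sqrt N}\}$. The two sample laws then have Kullback–Leibler divergence at most $\frac12$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) and (5) give a risk $\gtrsim m\delta\asymp\min\{1,M/\sqrt N\}$. ∎

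### C.2 Estimating an $\ell_1$-Norm

From now on in this appendix, $\omega=1/(8m)$. The next lemma uses the moment matching method of Lepski et al. (1999) and Cai and Low (2011). See Jiao et al. (2018) for its use with discrete distributions.

**Lemma C.1.** *For large $m$ and every $t\ge1$ there is an $h\in[0,m\omega]$ with the following property. Let*
$$
\Theta=\{\theta\in[-\omega,\omega]^m:\ h\le\|\theta\|_1\le h+\omega\}.
$$
*Consider any estimator of $\|\theta\|_1$ based on independent Poisson counts with means $t(\omega\pm\theta_j)$. For some $\theta\in\Theta$, with probability at least $\frac14$, its error is $\gtrsim\min\{1/m,\sqrt{m/(t\log m)}\}$.*

*Proof.* Let $K$ be the least even integer with $K\ge4\log_2m$. By Cai and Low (2011, Lemma 1), there are probability measures $\Lambda_0,\Lambda_1$ on $[-1,1]$ whose moments agree up to order $K$ and for which
$$
\delta_K:=\int|u|\,d(\Lambda_1-\Lambda_0)\asymp1/K .
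$$
Put
$$
\tau=\min\Big\{\frac{\omega}{2m\delta_K},\sqrt{\frac{\omega K}{4\mathrm e\,t}}\Big\},\qquad\Delta=m\tau\delta_K .
$$
Then $\tau\le\omega$ and $\Delta\le\omega/2$, and $\Delta$ has the order claimed for the error.

Under prior $i\in\{0,1\}$, draw the $\theta_j/\tau$ independently from $\Lambda_i$. The prior means $E_0,E_1$ of $\|\theta\|_1$ satisfy $E_1-E_0=\Delta$. By Chebyshev's inequality, $|\|\theta\|_1-E_i|<\Delta/4$ except with probability at most $16/(m\delta_K^2)=o(1)$. With $h=(E_0-\Delta/4)_+$, each of these two events implies $\theta\in\Theta$.

Let $L_u$ be the likelihood ratio of one pair of counts at $\theta_j=\tau u$ against $\theta_j=0$. Then $\mathbb E_0[L_uL_{u'}]=\exp(\kappa uu')$ with $\kappa=2t\tau^2/\omega\le K/(2\mathrm e)$. Hence
$$
\mathbb E_0\Big(\int L_u\,d(\Lambda_1-\Lambda_0)\Big)^2\le4\sum_{l>K}\frac{\kappa^l}{l!}\le4\cdot2^{-K}\le\frac4{m^4}.
$$
Summing over the $m$ pairs shows that the two mixture laws are at $L^1$-distance at most $2/m$.

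An estimator with error below $\Delta/4$ with probability at least $\frac34$ on all of $\Theta$ would distinguish the mixtures with error sum at most $\frac12+o(1)$. This is impossible for large $m$. ∎

Below, $\nu_\theta$ has masses $\omega\pm\theta_j$ at $y_{w_{2j-1}}$ and $y_{w_{2j}}$. Its other masses, and $\mu$, do not depend on $\theta$. Its total mass is constant and lies in $[\frac38,1]$.

For $t=100N$, a Poisson sample from $\nu_\theta$ contains at least $N$ points with probability at least $\frac78$, by Chebyshev's inequality. On that event it supplies a multinomial sample of size $N$. So Lemma C.1 also holds in the multinomial model, with $N$ in place of $t$ and probability $\frac18$.

### C.3 Lower Bounds in Theorem 3.1

*Cases (a) and (b).* Use the spiral of Lemma B.1 with $\mu(x_e)=\omega$. Put $\nu_\theta(y_{v_0})=\omega+h$ and $\nu_\theta(y_{v_j})=\omega$ for $j\ge1$.

For $\theta\in\Theta$, the leaf flows are at most $\omega$ each and add up to $\|\theta\|_1$. Every path arc carries $\|\theta\|_1-h\in[0,\omega]$. So Lemma B.1 applies, and
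$$
\sum_ef_e=(m+1)\|\theta\|_1-mh .\tag{6}
$$
This number is the mass of the plan on a fixed set of pairs. It is also the mass that every barycenter gives to $U$. By (5), any estimator of the plan or the barycenter yields an estimator of $\|\theta\|_1$ with error $\lesssim\ell/m$. Lemma C.1 gives the claim.

*Case (c).* Lift the same example to $\mathbb R^3$ by $\tilde x=(x,0)$ and $\tilde y=(y,|y|^2/2)$. Add a source atom at $x_*=(0,0,1)$ of mass $\mathbb M(\nu_\theta)-\mathbb M(\mu)=\omega+h$. Then
$$
|\tilde x-\tilde y|^2=|x-y|^2+|y|^4/4,\qquad|x_*-\tilde y|^2=1+|y|^4/4 .
$$
Couplings in $\mathbb R^3$ correspond to planar sub-couplings that exhaust $\mu$, and the two costs differ by a constant. So the OT plan is unique and corresponds to $\pi_f$.

Midpoints involving $x_*$ project to the points $y_v/2$. Hence the barycenter gives $U\times\mathbb R$ the mass (6). Normalize the total mass and conclude as before.

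*Case (d).* Add the arcs $v_m\to w_j$ to the graph. It remains planar, so it has a Koebe drawing, which we scale into $\mathbb B^2$. Give the path arcs cost 0 and all other arcs cost 1. Let $\mu(x_e)=\omega$, and let $\nu_\theta$ be as above except that $\nu_\theta(y_{v_m})=2m\omega-h$.

Write $\xi_j=\nu_\theta(y_{w_j})-\omega$. Let the flow be $(-\xi_j)_+$ on $w_j\to v_0$, $(\xi_j)_+$ on $v_m\to w_j$, and $\|\theta\|_1-h$ on the path. For $\theta\in\Theta$ this defines a coupling.

Put $q=0$ on the path. Put $q_{w_j}=1$ if $\xi_j\le0$, and $q_{w_j}=-1$ otherwise. The tied arcs form a tree that carries the flow, and all other arcs are empty. By (Bal), the coupling is the unique OT plan.

Its mass on the head pairs of the path arcs is $m(\|\theta\|_1-h)$. Normalize and apply Lemma C.1. ∎

### C.4 Lower Bound in Theorem 3.2

Take the example of cases (a) and (b) with $\theta=0$ and $h=0$. The population flow is zero. For a node $u$ with outgoing arc $e$, put $\xi_u=\hat\mu(x_e)-\hat\nu(y_u)$. Define
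$$
G=\sum_j(\xi_{w_j})_+,\qquad Z=\max_{j<m}\Big|\sum_{i\le j}\xi_{v_i}\Big|,\qquad V=\mathrm{TV}(\hat\mu,\mu)+\mathrm{TV}(\hat\nu,\nu).
$$

For $N\ge m$, each $\xi_u$ is centred, with variance $\asymp(mN)^{-1}$ and fourth moment $\lesssim(mN)^{-2}$. Hölder's inequality gives $\mathbb EG\gtrsim\sqrt{m/N}$, and clearly $\mathbb EG^2\lesssim m/N$. By the Paley–Zygmund inequality, $G\ge c_1\sqrt{m/N}$ with probability at least $c_2$, for universal $c_1,c_2>0$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb EZ\lesssim N^{-1/2}$. Also $\mathbb EV\lesssim\sqrt{m/N}$. So if $m$ and $c_0$ are large, then with probability at least $c_2/2$,
$$
G\ge c_1\sqrt{m/N},\qquad Z\le G/2,\qquad V\le\omega/2 .
$$

On this event all flows in the recursion of Lemma B.1 are at most $V\le\omega/2$, while all empirical atoms have mass at least $\omega/2$. So the lemma applies to $(\hat\mu,\hat\nu)$. Each path arc carries at least $G-Z$, and hence $\sum_ef_e\gtrsim m^{3/2}/\sqrt N$. This proves the claim for plans, and (5) gives it for barycenters. ∎

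## Appendix D: Proofs for Estimation Uniformly in the Penalty

### D.1 Proof of Theorem 4.1

*Step 1. The network.* Let $\omega=1/(10k)$, so that $\tau=4^{-k-1}\omega$. Put $\kappa_i=\omega+4^i\tau$. The nodes are $u_0,v_0,\dots,u_k,v_k$ and $w_1,\dots,w_k$. The arcs are as follows, with $1\le i\le k$.

| Arcs | Cost | Mass $\mu(x_e)$ |
|---|---|---|
| base: $u_0\to v_0$ | $0$ | $\omega$ |
| straight, level $i$: $u_i\to u_{i-1}$ and $v_{i-1}\to v_i$ | $0$ | $\kappa_i$ |
| crossed, level $i$: $u_i\to v_{i-1}$ and $u_{i-1}\to v_i$ | $2^i$ | $\kappa_i$ |
| path: $v_k\to w_1\to\dots\to w_k$ | $0$ | $2\omega$ |

The graph is planar: placing $u_j,v_j$ at $\pm(j+1)\mathrm i^{\,j}$ turns the levels into nested rhombi.

Take a Koebe drawing in which the disc of $w_k$ is strictly the largest. This can be arranged by an inversion about a point outside all discs and very close to a non-contact boundary point of that disc. Then $\rho_{w_k}=0$, and all other weights are positive.

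Add a source atom $x_*$ of mass $2\omega$ just outside the disc of $u_k$, near a non-contact boundary point. For small $\eta$, its only cheapest target is $y_{u_k}$, and $|x_*-y_{u_k}|^2+\rho_{u_k}>R^2$. There are at most $8k+4$ points. Scale them into $\mathbb B^2$.

Let $\nu_0$ give each node the total $\mu$-mass of its outgoing arcs, except that $w_k$ receives $2\omega$. Put
$$
\nu_\theta=\nu_0+\sum_{i=0}^k\theta_i(\delta_{y_{u_i}}-\delta_{y_{v_i}}).
$$
Then $\mathbb M(\nu_\theta)=\mathbb M(\mu)\in[\frac35,1]$, and every atom of $\nu_\theta$ has mass at least $\omega/2$. The node $u_i$ is exhausted exactly when its net inflow is $\theta_i$, and $v_i$ exactly when its net outflow is $\theta_i$. Mass sent from $x_*$ counts as inflow.

*Step 2. The penalties.* For $I\subset\{1,\dots,k\}$, put $\lambda_0=1$ and
$$
\lambda_i=\begin{cases}\lambda_{i-1},&i\notin I,\\ 2^{i+1}-\lambda_{i-1},&i\in I.\end{cases}
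$$
Then $0<\lambda_{i-1}<2^i$, the sequence is non-decreasing, and $\lambda_k$ determines $I$. Define
$$
q_{u_i}=\frac{\lambda_k+\lambda_i}2,\qquad q_{v_i}=\frac{\lambda_k-\lambda_i}2,\qquad q_{w_j}=0,\qquad C_I^2=|x_*-y_{u_k}|^2+\beta_{u_k}.
$$
We take $Q=2^{k+1}$ and one small $\eta$ for all $I$, and let $\mathcal C$ be the set of the $C_I$. For $C=C_I$ we have $\alpha(x_*)=0$ and $\alpha(x_e)>0$. Also $\beta>0$ except at $w_k$, where $\beta=0$.

The base arc is full and the path arcs are tied. At level $i$, the potential drops by $(\lambda_i-\lambda_{i-1})/2$ along the straight arcs and by $(\lambda_i+\lambda_{i-1})/2$ along the crossed arcs. So for $i\notin I$ the straight arcs are tied and the crossed arcs are empty. For $i\in I$ the straight arcs are full and the crossed arcs are tied.

*Step 3. The plans.* The conditions in (Unb) now determine the flow from level zero outwards. Put $z_0=\omega+\theta_0$ and
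$$
z_i=\begin{cases}z_{i-1}+\theta_i,&i\notin I,\\ 2\kappa_i-z_{i-1}+\theta_i,&i\in I.\end{cases}
$$
By induction, the arcs of level $i$ must bring net flow $z_{i-1}$ into $u_{i-1}$ and take the same amount out of $v_{i-1}$. For $i\notin I$, the straight arcs therefore carry $z_{i-1}$. For $i\in I$, the straight arcs carry $\kappa_i$ and the crossed arcs carry $\kappa_i-z_{i-1}$. Finally, $x_*$ sends $z_k$, and every path arc carries $z_k$.

Induction also gives $|z_i-\omega|\le4^{i+1}\tau$. Hence $0\le z_{i-1}\le\kappa_i$ and $0\le z_k\le2\omega$. The flow is therefore feasible, and it defines the unique UOT plan for $C_I$.

We have
$$
z_k=\mathrm{const}(I)+\sum_{i=0}^k(-1)^{|I\cap\{i+1,\dots,k\}|}\,\theta_i .
$$
As $I$ varies, every sign pattern with last sign $+$ occurs. Thus $\max_I|z_k(\theta)-z_k(\theta')|=\|\theta-\theta'\|_1$. Each of the $k$ path arcs contributes $2|z_k(\theta)-z_k(\theta')|$ to the total variation distance between the plans. ∎

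### D.2 Proof of Theorem 4.2

The upper bound was shown in Section 3. For the lower bound, use Theorem 4.1 with $k=\lfloor(M-4)/8\rfloor$. Restrict $\theta$ to $\{\pm\delta\}^{k+1}$, where $\delta=\frac18\sqrt{\omega/N}$. The assumption $N\ge2^M$ implies $\delta\le\tau$.

Changing one sign alters two atoms of mass at least $\omega/2$ by $2\delta$ each. In both sampling models, the resulting Kullback–Leibler divergence is at most $27N\delta^2/\omega<\frac12$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator $\hat\theta$ satisfies $\max_\theta\mathbb E\|\hat\theta-\theta\|_1\gtrsim k\delta$.

Given estimated plans $\hat\pi_C$, let $\hat\theta$ minimize $\max_{C\in\mathcal C}\mathrm{TV}(\hat\pi_C,\pi_{C,\hat\theta})$ over $\{\pm\delta\}^{k+1}$. Theorem 4.1 and the triangle inequality give
$$
\max_{C\in\mathcal C}\mathrm{TV}(\hat\pi_C,\pi_{C,\theta})\ge k\|\hat\theta-\theta\|_1 .
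$$
The risk is therefore $\gtrsim k^2\delta\asymp M^{3/2}/\sqrt N$. ∎
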